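# CONVERGENCE OF THE ORIGINAL BCM RULE: MAXIMUM SELECTIVITY IN BALANCED AND CIRCULAR ENVIRONMENTS WITH NONNEGATIVE OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bienenstock, Cooper and Munro stated that their synaptic rule leads with probability 1 to maximum selectivity when there are two inputs with nonnegative inner product, or K nearly orthogonal inputs. They conjectured the same for linearly independent inputs arranged on a circle. We prove this conjecture for every K and arbitrary nonnegative inner products, with the original threshold and a constant rate of modification. The modification function may be any continuously differentiable function with the prescribed signs and simple zeros, subject to two conditions at very low and very high activity. Presentations must be sufficiently brief, and the initial state must have positive mean response and not be a fixed point. The theorem holds in a larger class of "balanced" environments and under small perturbations of these. An example shows that nonnegative inner products alone are not enough. For the quadratic modification function, we also prove that the averaged equation converges to a fixed point in linearly dependent or continuous circular environments with nonnegative inner products.

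## I. INTRODUCTION

A neuron in visual cortex learns to distinguish stimuli that excite largely the same afferent fibers. Bars of neighboring orientations, for instance, give rise to nearly parallel input vectors. A theory of selectivity must therefore deal with inputs that are far from orthogonal.

The convergence theorems of Bienenstock, Cooper and Munro (1981), hereafter BCM, allow such inputs only when there are two of them. Their theorem for K inputs, Theorem 3, requires orthogonality or near orthogonality. In their section Va they conjecture, on numerical evidence, that maximum selectivity is also reached when linearly independent inputs are circularly arranged.

In this paper near orthogonality is replaced by a condition which we call balance. It is satisfied by orthogonal inputs and by all circular environments with nonnegative inner products, however closely packed. Under the regularity assumptions of section III, and for sufficiently brief presentations, we obtain almost sure convergence to maximum selectivity.

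The proof rests on two observations. First, for the quadratic modification function in a balanced environment, an explicit function of the state increases under a suitably averaged motion. Second, modification functions with the same signs move the state along the same lines in the same directions, and differ only in speed. That one function therefore shows, for all of them, that some sequence of stimuli leads to selectivity.

Sections II and III define the model and discuss earlier work. The results are stated in section IV and applied to orientation selectivity in section V. Proofs are given in the appendices.

## II. PRELIMINARY REMARKS AND DEFINITIONS

### Notation

Except in Theorem 3, the environment consists of $K\ge2$ linearly independent, equally probable vectors $d^1,\dots,d^K$ in $\mathbb R^N$, with mean $\bar d$. The component of the synaptic state $m$ orthogonal to the inputs never changes and has no effect, so we take it to be zero. The state is then determined by its vector of responses

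$$c=(c_1,\dots,c_K),\qquad c_i=m\cdot d^i .$$

Products of response vectors are taken coordinatewise, $\langle\cdot\rangle$ is the average of the coordinates, and $\|c\|=\max|c_i|$. The mean response is $u=\langle c\rangle=m\cdot\bar d$, and the state space is

$$H=\{c:\ u>0\}.$$

Let $G$ be the Gram matrix, $G_{ij}=d^i\cdot d^j$. Its $i$-th column $g_i$ has mean $\lambda_i=d^i\cdot\bar d$ and sum $r_i=K\lambda_i$. We write $1_S$ for the indicator vector of a set $S$ of indices, $\mathbf 1$ for the vector of ones, and $e_i$ for the coordinate vectors.

### Selectivity

The selectivity of a state is $1-u/\max_i c_i$. Among states with nonnegative responses its largest value is $(K-1)/K$, attained when exactly one response is nonzero.

### Balanced environments

We call the environment, or its Gram matrix, *balanced* if

$$G_{ij}\ge0\ \text{ for all } i,j,\qquad \lambda_i=\lambda_j\ \text{ whenever } G_{ij}>0. \tag{1}$$

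Thus two overlapping inputs have the same overlap with the mean input. The *blocks* are the connected components of the graph joining $i$ to $j$ when $G_{ij}>0$. Under (1), the matrix

$$P_{ij}=G_{ij}/r_i$$

is symmetric, doubly stochastic and positive definite. Its eigenvalues lie in $(0,1]$.

Orthogonal inputs of any lengths are balanced. So are inputs whose Gram matrix is nonnegative and circulant.

In fact balance imposes no restriction on the angles beyond nonnegative cosines, by the symmetric form of the scaling of Sinkhorn (1964). Given a positive definite $G$ with nonnegative entries, minimize $\frac12 s^{T}Gs-\sum\log s_i$ over $s>0$. At the minimum $s_i(Gs)_i=1$, so the inputs $s_id^i$ are balanced.

## III. MODIFICATION OF SYNAPSES

We study equation (6) of BCM, in which uniform decay is neglected:

$$\dot m=\phi(m\cdot d,\ m\cdot\bar d)\,d .$$

The threshold is the original one, $\theta(u)=(u/c_0)^p\,u$ with $p,c_0>0$. Put

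$$\psi(x,u)=x\,(x-\theta(u)).$$

We call $\phi$ *admissible* if it is $C^1$ on $\mathbb R\times(0,\infty)$ and

$$\phi=\rho\,\psi\quad\text{with $\rho$ continuous and positive.} \tag{2}$$

For a $C^1$ function, this says that the zeros $x=0$ and $x=\theta(u)$ are simple and that $\phi$ has the signs prescribed by BCM (their equation (7) and footnote 7). An admissible $\phi$ is *confining* if also:

- **(C1)** $\rho$ extends to a continuous positive function on $\mathbb R\times[0,\infty)$;
- **(C2)** for some $\kappa>0$, $|\phi(x,u)|\ge\kappa|x|$ whenever $|x|\ge1$ and $x\le\theta(u)/2$.

Examples are $x(x-\theta)$ and $x\tanh(x-\theta)$. Convexity is not required, and there is no upper bound on growth.

Inputs are drawn independently, and each is presented for a fixed time $\delta$. During a presentation of $d^i$,

$$\dot c=\phi(c_i,u)\,g_i. \tag{3}$$

Taking $\delta$ small amounts to making modification slow compared with the succession of stimuli. We write $F_i$ for the time-$\delta$ map of (3), and $c(n)$ for the state after $n$ presentations.

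The process is well defined whenever all $\lambda_i>0$. Indeed, (3) moves the state along the line $c+sg_i$, on which the $i$-th response and the mean are $c_i+sG_{ii}$ and $u+s\lambda_i$. Since $\theta$ is superlinear, $\phi<0$ for large $s$, uniformly for bounded $c$. When the mean is near zero, the $i$-th response is either negative or above threshold, so $\phi>0$. Hence the state stays in $H$, and presentations starting in a bounded set remain in a bounded set. By uniqueness of solutions, $c_i$ and $c_i-\theta$ keep their signs during the presentation, and the $C^1$ maps $F_i$ are injective.

Later mathematical work has mainly concerned a different threshold. Intrator and Cooper (1992) took $\phi$ quadratic and $\theta=\langle c^2\rangle$. The averaged motion is then gradient ascent of $\frac13\langle c^3\rangle-\frac14\langle c^2\rangle^2$, and for linearly independent inputs its stable points are the selective ones. Castellani et al. (1999) extended that analysis to networks. Lawlor and Zucker (2014) proved almost sure convergence for a projected triplet version with decreasing steps. Udeigwe et al. (2017) found oscillations when the mean-square threshold lags, and Froc and van Rossum (2019) showed that convergence can be very slow when there are many synapses.

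The gradient formula of Intrator and Cooper does not apply to the original threshold or to a general $\phi$. For that system we know of no published convergence theorem beyond those stated by BCM, who refer to Bienenstock (1980) for exact hypotheses and proofs. Those theorems are not used here.

## IV. MATHEMATICAL RESULTS

We begin by recalling the fixed points (Lemma 2 of BCM).

**Lemma 1.** For admissible $\phi$, the fixed points in $H$ are the states $c^S=\theta_S1_S$, one for each nonempty $S\subset\{1,\dots,K\}$, where $\theta_S$ is the positive solution of $\theta_S=\theta(\theta_S|S|/K)$. The selectivity of $c^S$ is $1-|S|/K$.

Indeed, every response at a fixed point is $0$ or $\theta(u)$. We call the $K$ points with $|S|=1$ the *selective points*.

**Theorem 1.** Let $\phi$ be admissible, and let $G^0$ be the Gram matrix of $K$ linearly independent, balanced inputs. There is a neighborhood $\mathcal U$ of $G^0$, depending on $\phi$, such that for each Gram matrix $G\in\mathcal U$ there is $\delta_0>0$ for which the following hold whenever $0<\delta<\delta_0$.

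(a) Each selective point is stable: the probability of converging to it tends to 1 as the initial state approaches it.

(b) From every initial state in $H$ other than a fixed point, almost surely either $c(n)$ converges exponentially fast to a selective point, or $c(n)$ visits each compact subset of $H$ only finitely often.

Thus sustained oscillation in a compact part of $H$ has probability zero, as does convergence to a fixed point of lower selectivity. The bound $\delta_0$ does not depend on the initial state. Our main result removes the second alternative.

**Theorem 2.** Under the conditions of Theorem 1, suppose that $\phi$ is confining. Then from every initial state in $H$ other than a fixed point, the state converges almost surely to one of the $K$ fixed points of selectivity $(K-1)/K$.

A diagonal $G^0$ gives the nearly orthogonal environments of BCM's Theorem 3. In general the cosines may be arbitrarily close to 1.

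For two inputs, BCM assume only a nonnegative cosine. For more inputs some further hypothesis is necessary.

**Proposition.** There are four linearly independent inputs with nonnegative components, and a confining $\phi$, such that for all small $\delta$ a fixed point of selectivity $1/4$ is stable in the sense of Theorem 1(a). The maximum selectivity in this environment is $3/4$.

## V. ORIENTATION SELECTIVITY IN CIRCULAR ENVIRONMENTS

### Va. Linearly independent inputs

BCM represent a family of oriented bars by inputs whose Gram matrix is circulant with unimodal rows. A circulant matrix has equal row sums, so Theorem 2 gives their conjecture in the following form. Unimodality is not needed.

**Corollary.** Let $K$ linearly independent, equally probable inputs have a circulant Gram matrix with nonnegative entries, and let $\phi$ be confining. For all sufficiently small $\delta$, and every initial state in $H$ other than a fixed point, the state converges almost surely and its selectivity tends to $(K-1)/K$.

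### Vb. Dependent and continuous inputs

When there are more orientations than synapses, individual stimuli need not leave an equilibrium at rest. We then consider the averaged equation, with the quadratic modification function:

$$\dot m=E\big[\psi(m\cdot d,\ m\cdot\bar d)\,d\big]. \tag{4}$$

**Theorem 3.** Let $d$ be a bounded random vector in $\mathbb R^N$. Suppose that any two points of its support have nonnegative inner product, and that $d\cdot\bar d$ is a positive constant. Then every solution of (4) with $m(0)\cdot\bar d>0$ converges to a fixed point of (4) with positive mean response. If $d$ is uniform on $K$ linearly independent vectors, the limit is a selective point for Lebesgue-almost every such initial state.

The first assertion covers every nonzero circular environment with nonnegative inner products, discrete or continuous.

## VI. DISCUSSION

The overlap between stimuli is not in itself an obstacle to selectivity under the original rule. Any linearly independent directions with nonnegative cosines can be learned once their intensities are balanced, and in a circular environment symmetry supplies the balance. The results also support the view of BCM that the signs of $\phi$ matter much more than its shape.

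We give no bound on the time needed to approach a selective point. We do not treat discontinuous $\phi$, or circular environments with substantially negative inner products. Bounded functions $\phi$ fail (C2), so for them we obtain only Theorem 1. For dependent inputs, Theorem 3 does not determine the selectivity of the limit.

## Appendix A: An Increasing Function

Throughout the appendices, $\kappa$ and $C$ denote positive constants that may change from line to line. They do not depend on $\delta$ unless $\delta$ has been fixed.

On $H$ define

$$V(c)=\frac{\langle c^3\rangle}{3}-\frac{\langle c^2\rangle^2}{4u}-\frac14\int_0^u\theta(s)^2\,ds .$$

This is a modification of the objective of Intrator and Cooper. It does not depend on $G$ or $\rho$. From now on $\psi$ also denotes the vector with coordinates $\psi_i=\psi(c_i,u)$.

**Lemma 2.** Let $G^0$ be balanced and $\mathcal K\subset H$ compact. For all $G$ close enough to $G^0$,

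$$\sum_i\frac{\psi_i}{r_i}\,dV_c(g_i)\ \ge\ \kappa|\psi|^2\qquad(c\in\mathcal K). \tag{A1}$$

Moreover, $dV$ vanishes at the fixed points.

*Proof.* Put $\nu=\langle\psi\rangle/u$, so that $\langle c^2\rangle=u(\theta+\nu)$. Differentiation gives, for any vector $y$,

$$dV_c(y)=\Big\langle\Big(\psi-\nu c+\frac{\nu(2\theta+\nu)}4\Big)y\Big\rangle. \tag{A2}$$

In particular $|dV_c|\le C|\psi|$ on compact sets.

First let $G=G^0$, and take $y=\sum_i\psi_ig_i/r_i=P\psi$. Then $\langle y\rangle=\langle\psi\rangle=u\nu$. Completing the square in (A2) gives

$$dV_c(y)=\big(\langle\psi y\rangle-\langle y^2\rangle\big)+\Big\langle\Big(y-\frac{\nu c}{2}\Big)^2\Big\rangle+\frac{\theta u\nu^2}{4}. \tag{A3}$$

The first term is nonnegative because $P-P^2$ is positive semidefinite. On $\mathcal K$ the other two add up to at least $\kappa\langle y^2\rangle$, since

$$\langle y^2\rangle\le2\langle(y-\nu c/2)^2\rangle+\nu^2\langle c^2\rangle/2 .$$

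As $P$ is invertible, (A1) follows. Changing $G$ by $\varepsilon$ changes $y$ by $O(\varepsilon|\psi|)$, and hence changes the left side of (A1) by $O(\varepsilon|\psi|^2)$. ∎

We record three further properties of $V$.

**(V1)** $V\to-\infty$ as $\|c\|\to\infty$ in $H$, and each set $\{V\ge L,\ \|c\|\ge\varepsilon\}$ with $\varepsilon>0$ is a compact subset of $H$.

With $R=\|c\|$ we have $V\le R^3/3-\kappa R^4/u-\kappa u^{2p+3}$. The second term dominates the first if $u\le\kappa R$. Otherwise the third does, for large $R$. The same inequality bounds $u$ from below on the stated set.

**(V2)** $V(c)>0$ if all $c_i\ge0$ and $0<u<c_0$.

By Cauchy–Schwarz, $\langle c^2\rangle^2\le u\langle c^3\rangle$. Hence $V\ge u^3/12-\frac14\int_0^u\theta^2$, which is positive because $\theta(s)<s$ for $0<s<c_0$.

**(V3)** Write $V(c^S+x)=V(c^S)+Q(x)+o(|x|^2)$, with $Q$ a quadratic form. If $i\ne j$ both lie in $S$, then $Q(e_i-e_j)=\theta_S/K>0$.

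Along $x=t(e_i-e_j)$ the mean is constant. The first two terms of $V$ change by $2\theta_St^2/K$ and $-\theta_St^2/K+O(t^4)$.

## Appendix B: Linearization at the Fixed Points

Fix $S$ and put $k=(p+1)/|S|$. At $c^S$ we have $\theta'(u)=Kk$. By (2), the differential of $\phi(c_i,u)$ there is

$$\ell_i(x)=a\Big(x_i-k\sum_jx_j\Big)\quad(i\in S),\qquad \ell_i(x)=-b\,x_i\quad(i\notin S),$$

where $a=\theta_S\rho(\theta_S,u)$ and $b=\theta_S\rho(0,u)$ are positive. The matrix with rows $\ell_i$ is $M=D-ak\,1_S\mathbf 1^{T}$, where $D$ is diagonal with entries $a$ on $S$ and $-b$ elsewhere. It is invertible:

$$\det M=-p\,a^{|S|}(-b)^{K-|S|}. \tag{B1}$$

The linearization of (3) is $B_ix=\ell_i(x)g_i$. Put $J=\sum_iB_i=GM$. A subspace is called *invariant* if every $B_i$ maps it into itself.

**Lemma 3.** For $G$ balanced, or close enough to a given balanced matrix, the following hold.

(a) If $|S|=1$, all eigenvalues of $J$ have negative real part.

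(b) If $|S|\ge2$, every nonzero invariant subspace $W$ contains a vector with $Q>0$, and $J|_W$ has an eigenvalue with positive real part.

*Proof.* It suffices to treat balanced $G$, because both properties are open. This is clear for (a). For (b), suppose that $G_n\to G$ and that $W_n$ violates (b) for $G_n$. By compactness of the Grassmannians, a subsequence of the $W_n$ converges to a subspace violating (b) for $G$.

(a) Let $S=\{1\}$, and suppose $Jx=sx$ with $x\ne0$ and $\operatorname{Re}s\ge0$. On a block not containing 1 this reads $-bGx=sx$, so $x$ vanishes there. On the remaining block, with $z=s/r_1$,

$$(zP^{-1}+b)\,x=t\,e_1,\qquad t=(a+b)x_1-a(p+1)\sum_jx_j .$$

The matrix on the left is invertible, so $t\ne0$, and we normalize $t=1$. Summing coordinates gives $\sum x_j=1/(z+b)$. By the spectral theorem, $x_1$ is a convex combination of numbers $1/(\tau z+b)$ with $\tau\ge1$.

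For $z=\sigma+i\omega$ with $\sigma\ge0$,

$$\operatorname{Re}\frac1{\tau z+b}=\Big(\tau\sigma+b+\frac{\omega^2\tau^2}{\tau\sigma+b}\Big)^{-1}$$

is nonincreasing in $\tau$. Its value $\beta$ at $\tau=1$ lies in $(0,1/b]$. Taking real parts in $t=1$ gives the contradiction

$$1\le(a+b)\beta-a(p+1)\beta=(b-ap)\beta<1 .$$

(b) Let $\Gamma=\{i:g_i\in W\}$. For $i\notin\Gamma$, invariance forces $\ell_i$ to vanish on $W$. Since $M$ is invertible, $\Gamma$ is nonempty. For $j\in\Gamma$,

$$\sum_{i\in S}\ell_i(g_j)=a\,r_j\Big(\sum_{i\in S}P_{ij}-(p+1)\Big)<0,$$

so $S_1=S\cap\Gamma$ is nonempty.

Suppose that $S_2=S\setminus\Gamma$ is also nonempty. For $i\in S_2$ and $j\in S_1$, the equation $\ell_i(g_j)=0$ says $P_{ij}=k$. Let $s_1,s_2$ be the sizes of these sets, and put

$$X=ks_1s_2,\qquad h=\frac1{s_1}+\frac1{s_2},\qquad v=\frac{1_{S_1}}{s_1}-\frac{1_{S_2}}{s_2}.$$

Since $P$ is nonnegative with row sums 1,

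$$v^{T}Pv\le\frac{s_1-X}{s_1^2}+\frac{s_2-X}{s_2^2}-\frac{2X}{s_1s_2}=h(1-Xh)=-ph<0 .$$

This contradicts positive definiteness. Hence $S\subset\Gamma$.

For $i\notin\Gamma$ and $j\in\Gamma$ we now have $0=\ell_i(g_j)=-bG_{ij}$. So $\Gamma$ is a union of blocks, and $W$ contains the coordinate subspace $\mathbb R^\Gamma$. By (V3) it contains a vector with $Q>0$.

It remains to find a positive eigenvalue of $J$ on $\mathbb R^\Gamma$, a subspace which $J$ preserves. There $GD$ is self-adjoint for the inner product $x^{T}G^{-1}y$. Choose an orthonormal eigenbasis $v_l$, each vector supported in one block, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. By Sylvester's law of inertia $|S|$ of these are positive, so $\gamma_2>0$.

Since $G1_S=\sum_l(v_l\cdot1_S)v_l$, the determinant formula for a rank-one perturbation gives, on $\mathbb R^\Gamma$,

$$\det(s-J)=\prod_l(s-\gamma_l)+ak\sum_l(v_l\cdot\mathbf 1)(v_l\cdot1_S)\prod_{n\ne l}(s-\gamma_n).$$

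Let $r$ be the row sum in the block of $v_l$. Summing the coordinates of $GDv_l=\gamma_lv_l$ gives

$$(\gamma_l+rb)\,v_l\cdot\mathbf 1=r(a+b)\,v_l\cdot1_S .$$

Thus $(v_l\cdot\mathbf 1)(v_l\cdot1_S)\ge0$ for $l=1,2$. The determinant is therefore nonnegative at $\gamma_1$ and nonpositive at $\gamma_2$, so it has a root in $[\gamma_2,\gamma_1]$. ∎

## Appendix C: Attraction and Escape

The derivative of $F_i$ at $c^S$ is $T_i=\exp(\delta B_i)$. Since $B_i$ has rank one,

$$T_i=I+t_iB_i,\qquad t_i=\delta(1+O(\delta))>0 .$$

The $T_i$ and the $B_i$ thus have the same invariant subspaces. A *word* $w$ is a finite, possibly empty, sequence of indices. We write $F_w$, $T_w$, $B_w$ for the corresponding compositions.

**Lemma 4.** Suppose all eigenvalues of $J$ have negative real part. For small $\delta$, the point $c^S$ is stable in the sense of Theorem 1(a). Almost surely on the event $c(n)\to c^S$, the convergence is exponential.

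*Proof.* Take a positive definite quadratic form $Y$ with $dY_x(Jx)\le-\kappa Y(x)$. For small $\delta$, the average of $Y(T_ix)$ over $i$ is at most $(1-\kappa\delta)Y(x)$. Fix $\delta$. There are then $\mu<1$ and $\varepsilon>0$ such that

$$\frac1K\sum_iY\big(F_i(c)-c^S\big)\le\mu\,Y(c-c^S)\quad\text{whenever } Y(c-c^S)<\varepsilon .$$

So $\mu^{-n}Y(c(n)-c^S)$, stopped on leaving this neighborhood, is a nonnegative supermartingale. The probability of ever leaving is at most $Y(c(0)-c^S)/\varepsilon$, and almost every path that stays converges exponentially. Applying this from each starting time gives the last assertion. ∎

Instability of the averaged equation does not by itself imply escape of the random process, because the noise vanishes at a fixed point. As in Benaïm and Strickler (2019), we examine the logarithm of the distance. The role of common invariant subspaces is familiar from Furstenberg and Kifer (1983). The estimate we need is proved directly.

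**Lemma 5.** Suppose the conclusion of Lemma 3(b) holds at $c^S$. For small $\delta$ there is a closed ball around $c^S$ which the process almost surely leaves from every starting point other than $c^S$.

*Proof.* We first study the linear process obtained by applying independent, uniformly chosen matrices $T_i$ to a unit vector $x$.

*An expanding cone.* Split $\mathbb R^K=E^+\oplus E^0$ according to the eigenvalues of $J$ with positive and with nonpositive real part. Use the norm $|x|=\max(|x^+|,|x^0|)$, and let $\mathcal C=\{|x^+|>|x^0|\}$.

Growth under $e^{tJ}$ is exponential on $E^+$ and at most polynomial on $E^0$. So we can fix $t>0$ and $\Lambda\ge1$ such that $e^{tJ}$ expands every vector of $E^+$ by at least $4\Lambda$, and has norm at most $\Lambda/2$ on $E^0$.

Call a matrix *good* if it is within $1/2$ of $e^{tJ}$ in operator norm. A good matrix $A$ satisfies $|(Ax)^0|\le\Lambda|x|$ for all $x$, and $|(Ax)^+|\ge2\Lambda|x|$ for $x\in\mathcal C$. It therefore preserves $\mathcal C$. For a product $\Pi$ of $n$ good matrices it follows that

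$$|\Pi x|\ge(2\Lambda)^n|x|\ \text{ if }x\in\mathcal C,\qquad |\Pi x|\le\Lambda^n|x|\ \text{ if }\Pi x\notin\mathcal C. \tag{$*$}$$

A *run* consists of $\lceil Kt/\delta\rceil$ presentations. The product of its matrices has mean $e^{tJ}+O(\delta)$. Revealing the factors one at a time writes the deviation from the mean as a sum of $O(1/\delta)$ martingale differences of size $O(\delta)$. By Chebyshev's inequality, a run is good with probability $1-O(\delta)$. Any run, good or not, changes $\log|x|$ by at most $C$.

*Entering the cone.* The span of the vectors $B_wx$ with $|w|\le K$ is invariant, since the spans for increasing word lengths stabilize within $K$ steps. By hypothesis it contains a nonzero vector of $E^+$.

The cone $\mathcal C$ is open and the unit sphere is compact. Hence for every unit $x$ there is $y\in\mathcal C$, with $|y|\ge1$, which is a combination of these $B_wx$ with uniformly bounded coefficients. Substituting $B_i=(T_i-I)/t_i$ expresses $y$ as a combination of the $T_wx$, $|w|\le K$, with coefficients $O(\delta^{-K})$.

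Let $n=\lceil(K+1)\log_2(1/\delta)\rceil$, and let $\Pi$ be a product of $n$ good matrices. If none of the vectors $\Pi T_wx$ lay in $\mathcal C$, then $(*)$ would give

$$(2\Lambda)^n\le|\Pi y|\le C\delta^{-K}\Lambda^n ,$$

which is false for small $\delta$.

With probability at least $1/2$, $n$ successive runs are all good. So there is one word $w=w(x)$, of length at most $K$, such that $n$ random runs carry $T_wx$ into $\mathcal C$ with probability bounded below in terms of $K$ alone. The word itself has probability at least $K^{-K}$. Therefore, after $|w(x)|$ random presentations and $n$ runs, the process is in $\mathcal C$ with probability at least some $q=q(K)>0$.

*Logarithmic growth.* At that time, stop if the process is outside $\mathcal C$. Otherwise stop after $n'=\lfloor\delta^{-1/2}\rfloor$ further runs, which are all good with probability $1-O(\delta^{1/2})$. For the resulting stopping time $\tau$,

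$$E\log|x(\tau)|\ \ge\ -C(n+1)+q\,n'\big(\log2-O(\delta^{1/2})\big)\ \ge\ 2$$

when $\delta$ is small.

*The nonlinear process.* Fix such a $\delta$. The time $\tau$ is bounded uniformly in $x$, so only finitely many words occur. For each of them $F_w(c^S+x)=c^S+T_wx+o(|x|)$, and $T_w$ is invertible.

Start from $c\ne c^S$ in a small enough ball, and use the stopping rule belonging to the direction of $c-c^S$. The increment of $\log|c-c^S|$ is then uniformly bounded and has mean at least 1. Repeat the rule as long as the state is in the ball; by injectivity it never equals $c^S$. On the event that it stays forever, the strong law for bounded martingale differences makes the logarithm tend almost surely to $+\infty$. That event therefore has probability zero. ∎

## Appendix D: Steering the State to Selectivity

Here $V$ serves as a control Lyapunov function, in the spirit of Artstein (1983). We choose at each step a stimulus that increases it.

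**Lemma 6.** Let $\phi$ be admissible. For $G$ close enough to a balanced $G^0$, and $\delta$ small enough, every state of $H$ other than a fixed point converges to a selective point under some sequence of presentations.

*Proof.* We first choose constants, uniformly for $G$ near $G^0$.

- Let $\eta\in(0,1]$ be a lower bound for the ratios $G_{ii}/\lambda_i$.
- Choose $u_0>0$ with $\theta(u)<\eta u$ for $0<u\le3u_0$.
- Choose $R_0\ge u_0$ with $\theta(R/(4K))\ge2R$ for $R\ge R_0$.

By (V2), $V$ exceeds some $v_0>0$ on a neighborhood of the compact set of nonnegative vectors with mean in $[u_0/2,2u_0]$. The columns of $G^0$ are nonnegative. We can therefore choose $\varepsilon_0\in(0,u_0/2)$, and restrict $G$, so that

$$\|c\|<\varepsilon_0,\ \ c\in H,\ \ \langle c+sg_i\rangle\in[u_0,2u_0]\quad\Longrightarrow\quad V(c+sg_i)>v_0. \tag{D1}$$

We also require $\varepsilon_0^3/3<v_0$, so that $V(c)<v_0$ when $\|c\|<\varepsilon_0$.

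Let $R_1$ be an upper bound for $R_0+2u_0\|g_i\|/\lambda_i$, and put

$$\mathcal K_0=\{u\ge u_0,\ \|c\|\le R_1\},\qquad \mathcal K_1=\Big\{V\ge\min_{\mathcal K_0}V,\ \|c\|\ge\varepsilon_0\Big\}.$$

Then $\mathcal K_0\subset\mathcal K_1$, and $\mathcal K_1$ is compact by (V1). Restrict $G$ once more, so that Lemma 3 holds and (A1) holds on a compact neighborhood of $\mathcal K_1$ in $H$. Now fix $G$. None of the conditions imposed on $\delta$ below depends on the initial state.

*Step 1: reducing a large state.* Suppose $R=\|c\|\ge R_0$. There is an index $i$ satisfying one of

$$\text{(i)}\ \ c_i\le-\frac R{2K},\qquad\qquad\text{(ii)}\ \ c_i=R\ \text{ and }\ u\ge\frac R{2K}. \tag{D2}$$

Present that input. In case (ii) we have $0<c_i<\theta$. So in both cases $\frac d{dt}|m|^2=2c_i\phi<0$.

Suppose this could be repeated forever with $\|c\|\ge R_0$. The states would be bounded. Presentations of type (i) increase $u$. Those of type (ii) start in a compact subset of $H$, so they end with $u$ bounded below. All the states would thus lie in one compact subset of $H$. As the conditions (D2) are closed, each step would lower $|m|^2$ by at least a fixed amount, which is impossible. So we reach $\|c\|\le R_0$.

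*Step 2: raising a low mean.* If $\|c\|\le R_0$ and $u<u_0$, repeatedly present one input with $c_i\ge u$. Along its line $c_i\ge\eta u>\theta(u)$ as long as $u\le3u_0$, so $u$ passes $2u_0$ in finite time.

The part of the path with $u\in[u_0,2u_0]$ lies in $\mathcal K_0$, where the speed is bounded. For small $\delta$, some presentation therefore ends in that part. Thus we can always reach $\mathcal K_0$. If this step began with $\|c\|<\varepsilon_0$, it ends with $V>v_0$, by (D1).

*Step 3: increasing $V$.* At $c\in\mathcal K_1$, (A1) provides an index with $\psi_i\,dV_c(g_i)\ge\kappa|\psi|^2$. Since $\phi$ is $C^1$,

$$F_i(c)=c+s\,g_i,\qquad s=\delta\,\rho(c_i,u)\,\psi_i\,(1+O(\delta)),$$

uniformly on $\mathcal K_1$. On this set $\rho$ lies between two positive constants. For small $\delta$, Taylor's formula gives

$$V(F_i(c))\ge V(c)+\kappa\delta|\psi|^2 .$$

Keep choosing such an index. The state can leave $\mathcal K_1$ only by entering $\|c\|<\varepsilon_0$. In that event Step 2 returns it to $\mathcal K_1$ with the higher value $V>v_0$, and it cannot leave again.

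Since $V$ is bounded on $\mathcal K_1$, both $\psi$ and the step lengths tend to zero. There are finitely many fixed points, so the state converges to one of them, $c^S$. By injectivity it does not arrive in finite time. If $|S|=1$ we are done.

*Step 4: passing a point with $|S|\ge2$.* We claim that from every $c\ne c^S$ close enough to $c^S$, some word leads to a value of $V$ above $V(c^S)$.

Let $\pi_i$ be probabilities proportional to $1/(r_i\rho_i)$, where $\rho_i$ is the value of $\rho(c_i,u)$ at $c^S$. Near $c^S$ we have $\psi_i=\ell_i(x)/\rho_i+o(|x|)$. Expanding (A1) to second order and using (B1) gives $\sum\pi_i\,dQ_x(B_ix)\ge\kappa|x|^2$. Hence, for small $\delta$,

$$\sum_i\pi_iQ(T_ix)\ge Q(x)+\kappa\delta|x|^2. \tag{D3}$$

Let $x(n)$ be the linear process started at $x$, with indices drawn independently according to $\pi$. Put

$$W=\Big\{x:\ \sum_nE|x(n)|^2<\infty\Big\}.$$

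This is a subspace, and it is invariant because all $\pi_i>0$. For $x\in W$, (D3) gives $Q(x)\le\lim E\,Q(x(n))=0$. By Lemma 3(b), $W=\{0\}$.

For $x\ne0$, summing (D3) now shows that $E\,Q(x(n))\to\infty$. So $Q(T_wx)>0$ for some word $w$. Fix $\delta$. By compactness of the sphere, a finite set of words satisfies $\max_wQ(T_wx)\ge\kappa|x|^2$ for all $x$. The claim follows from

$$V(F_w(c^S+x))=V(c^S)+Q(T_wx)+o(|x|^2).$$

Apply such a word once Step 3 has brought the state close enough to $c^S$, and then resume Step 3. (The new state is in $\mathcal K_1$, or else in $\|c\|<\varepsilon_0$, where Step 2 applies.) The next limit has a strictly higher value of $V$. After finitely many repetitions the limit is a selective point. ∎

## Appendix E: Proofs of the Main Statements

### Theorem 1

Choose $\mathcal U$, and then $\delta_0$, so that Lemmas 3–6 apply. Part (a) follows from Lemmas 3 and 4.

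For (b), let $\mathcal E$ be the event of convergence to a selective point, and let $h(c)$ be its probability starting from $c$. Let $Z$ be the set of fixed points with $|S|\ge2$.

By Lemma 4, $h\ge1/2$ on an open set containing the selective points. By Lemma 6, each point of $H\setminus Z$ is carried into this set by some word. The same word works for nearby points, and it has positive probability. So $h$ has a positive lower bound on each compact subset of $H\setminus Z$.

By Lévy's zero-one law, $h(c(n))\to0$ almost surely outside $\mathcal E$. Outside $\mathcal E$, therefore, each compact subset of $H\setminus Z$ is visited only finitely often.

Surround the points of $Z$ by disjoint closed balls as in Lemma 5. Infinitely many visits to one ball almost surely entail infinitely many exits from it. The exit states lie in the union of the images of the ball under the $F_i$, with the interior of the ball removed. By injectivity this is a compact subset of $H\setminus Z$. So outside $\mathcal E$ the balls too are visited only finitely often. This gives the alternative in (b), and Lemma 4 gives the exponential rate. ∎

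### Theorem 2

Fix $\delta<\delta_0$. It suffices to find a compact subset of $H$ that is almost surely visited infinitely often.

*Return from large states.* A presentation of $d^i$ changes $|m|^2$ by the change in $c_i^2/G_{ii}$. This can be positive only if $c_i>\theta$. In that case, with $R=\|c\|$, the displacement $sg_i$ satisfies

$$\theta(s\lambda_i)\le R+sG_{ii},$$

so $s=o(R)$ as $R\to\infty$. Thus no presentation multiplies $|m|^2$ by more than $1+o(1)$.

Now take the index in (D2). In case (i), condition (C2) makes $|c_i|$ decay at least at a fixed exponential rate while $|c_i|\ge1$. In case (ii) the same holds while $c_i\ge1$ and $u\ge R/(4K)$. If $u$ falls to $R/(4K)$, then $c_i$ has already fallen by at least $G_{ii}R/(4K\lambda_i)$. In all cases, for large $R$, this presentation removes a fixed fraction of $|m|^2$.

That index has probability $1/K$. So for some $R_2$, the expected value of $|m|^2$ contracts by a fixed factor whenever $\|c\|>R_2$. Hence $\{\|c\|\le R_2\}$ is almost surely visited infinitely often.

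*Escape from the origin.* By (C1), near the origin $\rho$ lies between two positive constants and $\phi=o(\|c\|)$. For small $\varepsilon$, a presentation starting in $\|c\|<\varepsilon$ therefore stays in $\|c\|<2\varepsilon$. During it,

$$\frac d{dt}\frac1u=-\lambda_i\rho\,\frac{c_i(c_i-\theta)}{u^2}\le C\Big(\frac\theta u\Big)^2=O(\varepsilon^{2p}).$$

At least one index has $c_i\ge u$ initially. For that index $c_i\ge\eta u\ge2\theta$ throughout, so the derivative is at most $-\kappa$, with $\kappa$ independent of $\varepsilon$.

For small $\varepsilon$, the positive quantity $1/u$ thus decreases in expectation by a fixed amount at each step taken in $\|c\|<\varepsilon$. The process almost surely leaves this set. Since one presentation maps bounded sets to bounded sets, some region $\varepsilon\le\|c\|\le R_3$ is almost surely visited infinitely often.

*Recovery of the mean.* In that region $u>0$ implies $\max c_i\ge\varepsilon/K$. Let $R_4$ bound the states reached in one further presentation. By (C1) there is $u_1>0$ such that

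$$\phi(x,u)\ge\kappa\qquad\text{for }\ \varepsilon/K\le x\le R_4,\ \ 0<u\le u_1 .$$

Either $u\ge u_1$ already, or presenting the input of largest response raises $u$ to at least $u_2=\min(u_1,\kappa\delta\min_i\lambda_i)$. That input has probability $1/K$. By the conditional Borel–Cantelli lemma, the compact set $\{u\ge u_2,\ \|c\|\le R_4\}$ is almost surely visited infinitely often. ∎

### The Proposition

Take $p=2$, $S=\{1,2,3\}$, and

$$d^1=(2,2,1,0),\quad d^2=(2,1,0,0),\quad d^3=(1,0,0,0),\quad d^4=(0,0,14,1).$$

Then $k=1$ and $(r_1,r_2,r_3)=(31,13,5)$. The matrix $J=GM$ is similar to $MG$. At $b=0$ the last row of $MG$ vanishes, and its upper left block is

$$a\,(G_{ij}-r_j)_{i,j\le3}=a\begin{pmatrix}-22&-7&-3\\-25&-8&-3\\-29&-11&-4\end{pmatrix}.$$

The integer matrix has characteristic polynomial $s^3+34s^2+s+16$. Since $34\cdot1>16$, its roots have negative real part by the Routh–Hurwitz criterion.

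For fixed $a$ and small $b>0$, three eigenvalues of $J$ remain in the open left half-plane and have negative product. The fourth is real. It is negative, because (B1) gives $\det J=2a^3b\det G>0$.

To realize these values, take $\phi=\rho(x)\psi$ with $\rho$ smooth and bounded between positive constants, $\rho(\theta_S)=1$, and $\rho(0)$ small. This $\phi$ is confining. Lemma 4, which does not use balance, shows that $c^S$ is stable. ∎

### Theorem 3

Restrict $m$ to the span of the support of $d$. Regard $c=m\cdot d$ as a function of $d$, and let $\langle\cdot\rangle$ denote expectation. These functions form a finite-dimensional space, so (V1) still holds.

Put $\lambda=d\cdot\bar d$ and

$$Pf(d)=\lambda^{-1}E'\big[(d\cdot d')f(d')\big],$$

where $E'$ averages over an independent copy $d'$. This is a symmetric, positive semidefinite Markov operator, so $0\le P\le I$. Equation (4) reads $\dot c=\lambda P\psi$, and (A2) and (A3) hold unchanged. On compact subsets of $H$ they give

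$$\dot V\ge\kappa|\dot m|^2 .$$

We have $\dot u=\lambda(\langle c^2\rangle-\theta u)\ge\lambda u(u-\theta)$, so $u\ge\min(u(0),c_0)$ at all times. Since $V$ is nondecreasing, (V1) confines the solution to a compact subset of $H$.

On this set $\nu=\dot u/(\lambda u)=O(|\dot m|)$, and (A2) gives $\nabla_mV=\dot m+O(|\nu|)$. Hence

$$\dot V\ge\kappa\,|\nabla_mV|\,|\dot m| .$$

We finish by a standard argument (see Absil et al., 2005). Let $m^*$ be a limit point and $V^*=V(m^*)$. If $V$ reaches $V^*$ in finite time, the solution is at rest. Otherwise we use the inequality of Łojasiewicz (1965): since $V$ is real analytic on $H$, there is $\alpha\in(0,1)$ with $|V-V^*|^\alpha\le C|\nabla_mV|$ near $m^*$. In that neighborhood,

$$-\frac d{dt}(V^*-V)^{1-\alpha}\ge\kappa|\dot m| .$$

So once the solution is close enough to $m^*$, the length it can still travel is too small for it to leave the neighborhood. It has finite length and converges to $m^*$, which must be a fixed point.

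For linearly independent inputs, Lemma 3(b) gives an eigenvalue of positive real part at each $c^S$ with $|S|\ge2$. By the center-stable manifold theorem (Shub, 1987), the states whose forward orbits stay near such a point lie in a $C^1$ submanifold of positive codimension. The states converging to the point lie in countably many preimages of this submanifold under the flow, and so form a null set. ∎
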